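# How many contour integrals do spiked multivariate models need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a rank one alternative, the joint eigenvalue density in each classical multivariate model is given by a single contour integral. For complex data, several spikes lead to a determinant of such integrals. We show that there is no real analogue in the nonsingular ${}_0F_0$, ${}_0F_1$ and ${}_1F_1$ models. With $k\ge2$ distinct positive spikes in dimension $r>k$, the density is given by a $k$-fold contour integral. It cannot be obtained from D-finite integrals of lower multiplicity, with the same type of kernel, by algebraic operations, differentiation, quadrature and exponentiation. The bound extends to ${}_pF_q^\alpha$ with $p\le q$, non-integer $1/\alpha$ and parameters exceeding $(r-1)/\alpha$. In contrast, the real two sample model ${}_1F_0$ reduces to single integrals at every rank.

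## 1. Introduction

James (1964) expressed the joint eigenvalue densities of Gaussian multivariate analysis through five hypergeometric functions ${}_pF_q(a,b;X,Y)$ of two $r\times r$ matrix arguments. The matrix $X$ describes the alternative, and the eigenvalues $y_1,\dots,y_r$ of $Y$ are the data. For $X$ of rank one, Dharmawansa and Johnstone (2014) reduced each of these functions to an integral
$$\int_\Gamma f(s)\prod_{j=1}^r(s-y_j)^{-1/\alpha}\,ds. \tag{1}$$
Here $\alpha=2$ for real data, $\alpha=1$ for complex data, and $f$ is a scalar hypergeometric function. The data enter only through the linear statistics $\sum_j\log(s-y_j)$, which is what makes (1) useful for large $r$ (Johnstone and Onatski, 2020).

With $k$ spikes, complex data give a $k\times k$ determinant of integrals (1). The known real formulas are $k$-fold integrals that do not separate. This note asks whether fewer integrations could do.

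For real data, with degrees of freedom at least $r$, the answer depends on the model.

(i) For principal components (${}_0F_0$), the noncentral Wishart model (${}_0F_1$) and MANOVA (${}_1F_1$), $k$ distinct positive spikes need $k$-fold integrals whenever $2\le k<r$. In particular, no determinant, Pfaffian or other algebraic expression in rank one functions and their derivatives gives the density with two unequal spikes.

(ii) For testing equality of two covariance matrices (${}_1F_0$), single integrals suffice at every rank.

The lower bound concerns exact formulas built from D-finite integrals whose kernel is a product of kernels like that in (1). Some restriction on the kernel is unavoidable, since any entire function satisfies $F(y)=(2\pi i)^{-1}\oint F(sy)(s-1)^{-1}ds$. We do not treat canonical correlations (${}_2F_1$), or the lower bound when all spikes are equal.

Section 2 states the result for general $p\le q$ and $\alpha$. Section 3 treats the two sample example, and Section 4 proves the lower bound.

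## 2. Number of contour integrals for rank $k$

Put $\theta=1/\alpha>0$. For a partition $\kappa$ with at most $r$ parts, let $P_\kappa$ be the monic Jack polynomial, and set
$$(c)_\kappa=\prod_i\bigl(c-(i-1)\theta\bigr)_{\kappa_i},\qquad \rho_\kappa=\frac{(a_1)_\kappa\cdots(a_p)_\kappa}{(b_1)_\kappa\cdots(b_q)_\kappa}.$$
Let $h_\kappa$ be the product of $\mathrm{arm}+1+\theta\cdot\mathrm{leg}$ over the cells of $\kappa$. If $X$ has eigenvalues $x=(x_j)$, the usual definition reads
$$F(y)={}_pF_q^\alpha(a,b;X,Y)=\sum_\kappa\rho_\kappa\frac{P_\kappa(x)P_\kappa(y)}{h_\kappa P_\kappa(1^r)}. \tag{2}$$
For $p\le q$ this is entire. We hold $X$, $a$ and $b$ fixed, so the formulas considered below may depend on them in any way.

Let $K=\mathbb C(y_1,\dots,y_r)$, $\partial_j=\partial/\partial y_j$ and $D_j=y_j\partial_j$. A function is *D-finite* if its partial derivatives of all orders span a finite dimensional space over $K$. A *$d$-fold integral* is a D-finite function which, on some open set, has the form
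$$u(y)=\int\prod_{i=1}^d\prod_{j=1}^r(s_i-y_j)^{-\theta_j}\,d\mu(s). \tag{3}$$
The $\theta_j$ are any complex numbers. The measure $\mu$ on $\mathbb C^d$ is independent of $y$, and must permit differentiation under the integral sign. Typically $d\mu=f(s)\,ds$ on a contour. D-finiteness then holds if $f$ is holonomic and integration by parts leaves no boundary terms (Zeilberger, 1990).

Let $L_0$ be a field of meromorphic functions generated over $K$ by finitely many integrals of multiplicity at most $d$, together with their derivatives. Consider a finite tower $L_{i+1}=L_i(f_i)$ in which, at each step, one of the following holds:

- $f_i$ is algebraic over $L_i$;
- $\partial_jf_i\in L_i$ for all $j$;
- $\partial_jf_i/f_i\in L_i$ for all $j$.

We write $F\in\mathcal L_d$ if, on some open set, $F$ lies in such a tower. James' densities differ from $F$ by nonzero factors in $\mathcal L_0$, so it suffices to study $F$.

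**Proposition 1.** *Suppose that $p\le q$ and that all $a_l,b_l$ exceed $(r-1)/\alpha$. Let $X$ be positive semidefinite of rank $k$. Let $m$ be the largest multiplicity of an eigenvalue of $X$, zero included.*

*(i) If $1/\alpha$ is not an integer and $X$ has at least three distinct eigenvalues, then*
$$F\in\mathcal L_d\quad\Longrightarrow\quad d\ge r-m .$$

*(ii) For every $\alpha>0$, $F$ is a $k$-fold integral. Hence, under the conditions of (i), the least $d$ with $F\in\mathcal L_d$ is $k$ whenever $m=r-k$.*

*(iii) If $p=q=0$, then under the conditions of (i) the least such $d$ is always $r-m$.*

The condition $m=r-k$ holds when the spikes are distinct and $k<r$, and also whenever $k\le r/2$. At the other extreme, (iii) shows that for $r\ge3$ the orthogonal Harish-Chandra–Itzykson–Zuber integral with simple spectrum needs exactly $r-1$ integrations.

Earlier work gives upper bounds. Formula (1) for ${}_0F_0$ is due to Mo (2012), Wang (2012), Onatski, Moreira and Hallin (2013) and Forrester (2013). Onatski (2014), for ${}_0F_0$, and Passemier, McKay and Chen (2015), for ${}_pF_q$, found $k$-fold formulas for integer $2/\alpha$, with a parity condition when $2/\alpha$ is odd. Part (ii) is a routine variant of their argument. Their determinants for $\alpha=1$ lie in $\mathcal L_1$, so (i) needs a condition on $\alpha$.

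The new statement is (i), and we know of no earlier bound of this kind. Morikawa (2026), who studies the Stokes constants of ${}_0F_0$, notes that no determinantal formula is known in the real case. Braverman, Etingof and Gaitsgory (1997) used differential Galois groups to study solvability by quadratures of the related Calogero–Moser systems. That corresponds to $d=0$. For $d\ge1$ the size of the Galois group does not decide the question, since the integrals (3) may satisfy systems of arbitrarily high rank.

Our main tool is Ramis' exponential torus (see Katz, 1990, and van der Put and Singer, 2003). Fresán and Jossen (2021) earlier combined Galois groups with the geometry of exponents to show that a certain $E$-function is not hypergeometric.

**Proof.** Part (i) and the D-finiteness of $F$ are proved in Section 4.

For (ii), take $R>\max|y_j|$. Let $\mu_0$ be the probability measure on the torus $|s_1|=\dots=|s_k|=R$ with density proportional to $\prod_{i<i'}|s_i-s_{i'}|^{2\theta}$. The Cauchy identity and torus orthogonality (Macdonald, 1995, §VI.10) give, for $\kappa$ with at most $k$ parts,
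$$\int P_\kappa(s)\prod_{i,j}(1-y_j/s_i)^{-\theta}d\mu_0(s)=\frac{(k\theta)_\kappa}{((k-1)\theta+1)_\kappa}P_\kappa(y).$$
Only such $\kappa$ contribute to (2), and $P_\kappa(1^r)/P_\kappa(1^k)=(r\theta)_\kappa/(k\theta)_\kappa$. Let $X_k$ be the diagonal matrix of nonzero eigenvalues of $X$, and let $S=\mathrm{diag}(s_i)$. Termwise integration yields
$$F(y)=\int{}_{p+1}F^\alpha_{q+1}\bigl(a,(k-1)\theta+1;\,b,r\theta;\,X_k,S\bigr)\prod_{i,j}(1-y_j/s_i)^{-\theta}d\mu_0(s),$$
which has the form (3).

This calculation does not use positivity of $X$. Part (iii) therefore follows from
$${}_0F_0(X,Y)=\exp(c\operatorname{tr}Y)\,{}_0F_0(X-cI,Y),$$
with $c$ an eigenvalue of multiplicity $m$. ∎

## 3. Example

Take two real Wishart matrices with degrees of freedom $n_1,n_2\ge r$ and covariances $\Sigma_1,\Sigma_2$. Put $n=n_1+n_2$ and $X=I-\Sigma_2\Sigma_1^{-1}$. The eigenvalue likelihood ratio for testing $\Sigma_1=\Sigma_2$ is proportional to ${}_1F_0(n/2;X,Y)$ (Dharmawansa and Johnstone, 2014, Section 3). Here $p=q+1$, and the conclusion of Proposition 1(i) fails.

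Let $y_1>\dots>y_r>y_{r+1}=0$, and define
$$h(z)=\det(I-zX)^{-1/2},\qquad g_j(z)=z^{r-j}\Bigl\{h(z)+\frac{2zh'(z)}{r+1-j}\Bigr\}.$$

**Proposition 2.** *Let $\alpha=2$ and let $n\ge r$ be an integer. Let $X$ have any rank, with $y_1\max|x_j|<1$. If $n-r$ is even, then ${}_1F_0(n/2;X,Y)$ is algebraic in $y$. If $n-r$ is odd, it is obtained by applying a differential operator with coefficients in $K$ to*
$${}_1F_0\bigl(\tfrac{r+1}2;X,Y\bigr)=\frac{\Gamma(r/2+1)}{\pi^{r/2}(\det Y)^{1/2}}\det\left[\int_{y_{i+1}}^{y_i}\frac{g_j(z)\,dz}{\prod_{l=1}^r|z-y_l|^{1/2}}\right]_{i,j=1}^r. \tag{4}$$
*In both cases it lies in $\mathcal L_1$.*

**Proof.** Write $F_a={}_1F_0(a;X,\cdot)$ and $\Delta(y)=\prod_{i<j\le r}(y_i-y_j)$. The Cauchy identity says that $F_{r/2}=\prod_jh(y_j)$. Sekiguchi's operator
$$S_a=\Delta(y)^{-1}\det\bigl[y_i^{r-j}\bigl(D_i+a-\tfrac{j-1}2\bigr)\bigr]$$
multiplies $P_\kappa$ by $\prod_i(\kappa_i+a-\frac{i-1}2)$ (Kuznetsov, Mangazeev and Sklyanin, 2003, eq. (2.11)). Hence
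$$F_{a+1}=S_aF_a\Big/\prod_i\bigl(a-\tfrac{i-1}2\bigr).$$
This settles the even case and reduces the odd case to (4). It also gives $\Delta(z)F_{r/2+1}(z)=\det[g_j(z_i)]$.

Next, integrating over $y_{i+1}<z_i<y_i$, we have for $\Re c\ge0$
$$\int P_\kappa(z)\Delta(z)\prod_iz_i^{c-1/2}\prod_{i,l=1}^r|z_i-y_l|^{-1/2}dz=(\det Y)^cP_\kappa(y)\prod_iB\bigl(\kappa_i+c+\tfrac{r+1-i}2,\tfrac12\bigr).$$
For $c=0$ this is the integral formula of Okounkov and Olshanski (1997, §6) in $r+1$ variables, with the last one set to zero. Adding $c$ to every part of $\kappa$ gives it for integer $c>0$. After division by $(\det Y)^c$, both sides are bounded and analytic in $\Re c\ge0$, so Carlson's theorem gives the general case.

At $c=\frac12$ the product of beta functions equals
$$\frac{\pi^{r/2}}{\Gamma(r/2+1)}\cdot\frac{((r+1)/2)_\kappa}{(r/2+1)_\kappa}.$$
Apply the identity termwise to $F_{r/2+1}$, and integrate the determinant row by row. This proves (4).

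The entries in (4) are hyperelliptic integrals, and so are D-finite. Each is a constant multiple of an integral (1) over a locally fixed contour. For $i<r$ this is a loop around $[y_{i+1},y_i]$, and for $i=r$ it is a path from $0$ around $y_r$ and back. ∎

## 4. Lower bound, non-integer $1/\alpha$

We compare exponential growth rates at infinity. Each rate of a $d$-fold integral involves at most $d$ of the variables. This alone proves little, because rates add under multiplication, which is how the complex determinant arises. But when $\theta$ is not an integer, the leading rates of $F$ all belong to one irreducible representation of a connected Galois group. Its roots will force one of the integrals to have a rate involving at least $r-m$ variables.

Throughout, $e=q+1-p\ge1$. We use Picard–Vessiot theory as in van der Put and Singer (2003, Chapters 1–3 and Appendix D). A *module* is a finite dimensional vector space over $K$, or over its algebraic closure $\bar K$, with commuting actions of the $\partial_j$ that obey the Leibniz rule. Every D-finite function generates one.

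### 4.1 Rates at infinity

Put $t=y_1$, and let $\mathcal A$ be an algebraic closure of $\mathbb C(y_2/t,\dots,y_r/t)$. The Puiseux field $\mathcal P=\bigcup_n\mathcal A((t^{-1/n}))$ is algebraically closed and contains $\bar K$. Degrees refer to $t$. The $D_j$ act termwise and do not raise degrees. The Euler operator $E=\sum D_j$ acts as $t\,d/dt$, with constants $\mathcal A$.

Let $\mathcal Q$ be the group of finite sums $\sum_{\rho>0}f_\rho t^\rho$, with $f_\rho\in\mathcal A$ and $\rho$ rational. The Levelt–Turrittin theory gives two facts about a module $M$.

**(L1)** There is a unique decomposition $\mathcal P\otimes M=\bigoplus_{\varphi\in\mathcal Q}M_\varphi$ such that $E$ acts on some basis of $M_\varphi$ by a matrix $(E\varphi)I+C$, with $C$ over $\mathcal A$. It is compatible with subquotients, duals and tensor products.

**(L2)** Suppose the matrix of $E$ in some basis is $t^\rho(A_0+\text{terms of negative degree})$, with $\rho>0$ and $A_0$ over $\mathcal A$. Then the eigenvalues of $A_0$ are the coefficients of $t^\rho$ in the $E\varphi$, counted $\dim M_\varphi$ times.

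Multiplying basis vectors by powers of $t$, we may assume that no two distinct eigenvalues of $C$ differ by a rational number. The $\mathcal A$-span of the basis is then a sum of generalized eigenspaces of $E-E\varphi$ on $\mathcal P\otimes M$. These are preserved by $D_j-D_j\varphi$, which commutes with $E-E\varphi$. Thus
$$D_j\text{ acts on this basis by }(D_j\varphi)I+C_j,\qquad C_j\text{ over }\mathcal A. \tag{5}$$

Fix roots $w_j=y_j^{1/e}$ in $\mathcal P$, and write $\tau=w_1=t^{1/e}$. Let $\varphi_0$ be the term of degree $1/e$ in $\varphi$, and set
$$c(\varphi)=(D_j\varphi_0/w_j)_{j=1}^r\in\mathcal A^r.$$
The vectors $c(\varphi)$, counted $\dim M_\varphi$ times, are the *rates* of $M$. For example, growth like $\exp(e\sum c_jw_j)$, with $c\in\mathbb C^r$, corresponds to the rate $c$.

**Lemma 1.** *Every rate of the module generated by a $d$-fold integral has at most $d$ nonzero coordinates.*

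**Proof.** Let $J$ be a set of $d+1$ indices. The integrand in (3) is a constant multiple of $\prod_jQ(y_j)^{-\theta_j}$, where $Q(z)=\prod_i(s_i-z)$. Consider the operator
$$\det\bigl[y_j^{\,l}(D_j+l\theta_j)\bigr]_{j\in J,\ 0\le l\le d}.$$
Its rows act on different variables. It multiplies the integrand by the determinant of the matrix
$$\bigl[\theta_jy_j^{\,l}\bigl(l-y_jQ'(y_j)/Q(y_j)\bigr)\bigr].$$
The coefficient vector of $Q$ is a null vector of this matrix, so the operator annihilates $u$. Expanding it and dividing by the Vandermonde determinant gives
$$D_Ju=\sum_{I\subsetneq J}f_I\,D_Iu,\qquad D_I=\prod_{j\in I}D_j, \tag{6}$$
with $f_I\in K$ homogeneous of degree zero.

Suppose $M_\varphi\ne0$ and $D_j\varphi\ne0$ for all $j\in J$. The component $u_\varphi$ of $u$ satisfies (6), and it is nonzero because $u$ generates the module. Define the degree of a vector as the largest degree of its coordinates in the basis of (5). Each $D_j$ with $j\in J$ raises this by exactly $\deg D_j\varphi>0$. The left side of (6) then has larger degree than the right, a contradiction. ∎

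Let $G$ be the Galois group of a module $M$ over $\bar K$. It is connected, and $M$ corresponds to a representation $V$ of $G$. Fix a maximal torus $\mathbb T$ of $G$.

**Lemma 2** (exponential torus). *There is an additive map $\varepsilon$ from the characters of $\mathbb T$ to $\mathcal A^r$ with the following property. The rates of any subquotient of $M$ are the images under $\varepsilon$ of the weights of the corresponding subquotient of $V$, with multiplicities.*

**Proof.** The Picard–Vessiot torsor is trivial over $\bar K$. So $M\cong\bar K\otimes V$, in such a way that submodules of all tensor constructions correspond to subrepresentations.

The $\varphi$ that occur in (L1) generate a free abelian group. Its dual torus acts on $\mathcal P\otimes V$ through the decomposition, and preserves all these submodules. By Chevalley's theorem it lies in $G_{\mathcal P}$. Conjugate it into $\mathbb T_{\mathcal P}$ by an element of $G(\mathcal P)$. Restriction of characters, followed by $\varphi\mapsto c(\varphi)$, defines $\varepsilon$. ∎

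### 4.2 Differential equations for ${}_pF_q$

Let $s_{ij}$ exchange $y_i$ and $y_j$, and put
$$T_i=\partial_i+\theta\sum_{j\ne i}\frac{1-s_{ij}}{y_i-y_j},\qquad Z_i=y_iT_i-\theta\sum_{j\ne i}(1-s_{ij}).$$
The Dunkl operators $T_i$ commute, and each $[T_i,y_j]$ is a linear combination of permutations. We use the following facts from Knop and Sahi (1997) and Baker and Forrester (1998), in the conventions of Brennecken and Rösler (2023, §§1–3).

- The Dunkl kernel satisfies $T_i\mathcal K(x,\cdot)=x_i\mathcal K(x,\cdot)$. It is invariant under simultaneous permutation of $x$ and $y$. Its average over permutations of $x$ is ${}_0F_0^\alpha(X,Y)$.
- The nonsymmetric Jack polynomials $\zeta_\eta$, $\eta\in\mathbb N_0^r$, form a basis of $\mathbb C[y]$. They are eigenvectors of $y_rT_r$ and of $Z_1$. The eigenvalue of $Z_1$ is $\bar\eta_1=\eta_1-\theta\,\#\{i:\eta_i>\eta_1\}$.
- The span of the $\zeta_\eta$, as $\eta$ runs over the rearrangements of $\kappa$, is permutation invariant and contains $P_\kappa$.
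- A cyclic permutation of the variables, independent of $\eta$, carries $y_1\zeta_\eta$ to $\zeta_{(\eta_2,\dots,\eta_r,\eta_1+1)}$.

For a scalar $c>(r-1)\theta$, let $\Gamma_c$ multiply the span belonging to $\kappa$ by $(c)_\kappa$. It commutes with permutations, with $Z_1$ and with $y_rT_r$, hence with every $Z_i$ and $y_iT_i$. Both $\Gamma_c$ and $Z_i+c$ are invertible.

Raising $\eta_1$ by one multiplies $(c)_\kappa$ by $c+\bar\eta_1$. The last fact therefore gives $\Gamma_cy_i=y_i(Z_i+c)\Gamma_c$, first for $i=1$ and then for all $i$ by symmetry. So
$$y_iT_i\Gamma_c=\Gamma_cy_iT_i=y_i(Z_i+c)\Gamma_cT_i,$$
and cancelling $y_i$ leaves
$$T_i\Gamma_c=(Z_i+c)\Gamma_cT_i. \tag{7}$$

Let $\Omega$ be the set of rearrangements of $(x_1^{1/e},\dots,x_r^{1/e})$, with nonnegative roots. For $\omega\in\Omega$, define the formal power series
$$\Phi_\omega=\prod_l\Gamma_{a_l}\prod_l\Gamma_{b_l}^{-1}\,\mathcal K\bigl((\omega_1^e,\dots,\omega_r^e),\cdot\bigr).$$
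Permutations of $y$ permute the $\Phi_\omega$, and their average is $F$. By (7),
$$\prod_l(Z_i+b_l)\,T_i\Phi_\omega=\omega_i^e\prod_l(Z_i+a_l)\,\Phi_\omega,\qquad\text{and }T_i\Phi_\omega=0\text{ if }\omega_i=0. \tag{8}$$

Let $N$ be the $K$-span of all derivatives of the $\Phi_\omega$, inside the fraction field of $\mathbb C[[y]]$. From now on, $M\subset N$ is the span of the derivatives of $F$.

### 4.3 The leading rates

**Lemma 3.** *$F$ is D-finite, and the rates of $M$ lie in $\mathbb C^r$. Each $\omega\in\Omega$ is a rate of multiplicity one. Every other rate $c$ has $\Re\sum c_j<\sum x_j^{1/e}$.*

**Proof.** Write $[n]$ for any combination of the $D^{\mathbf n}\Phi_{\omega'}$, $|\mathbf n|\le n$, whose coefficients are rational and homogeneous of degree zero. Multiplying (8) by $y_i$ gives
$$D_i^{q+1}\Phi_\omega+[q]=\omega_i^ey_i\bigl\{D_i^p\Phi_\omega+[p-1]\bigr\},\qquad D_i\Phi_\omega=[0]\text{ if }\omega_i=0. \tag{9}$$

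Let $\mathcal O$ be the discrete valuation ring of elements of degree at most zero in $\mathbb C(w_1,\dots,w_r)$. Let $\Lambda$ be the $\mathcal O$-span of all $\tau^{-|\mathbf n|}D^{\mathbf n}\Phi_\omega$ in $\mathbb C(w)\otimes_KN$. It is stable under each $\tau^{-1}D_j$. Divide the first equation of (9) by $\tau^{q+1}=t\tau^p$. Induction on $|\mathbf n|$ then shows that the generators with all $n_j\le q$ suffice. Hence $N$ is finite dimensional and $\Lambda$ is free over $\mathcal O$.

The $\tau^{-1}D_j$ induce commuting linear maps $\xi_j$ on $\Lambda/\tau^{-1}\Lambda$. Under these maps the images of the $\Phi_\omega$ generate the space. By (9), the image of $\Phi_\omega$ is annihilated by
$$\xi_i^p\bigl\{\xi_i^e-(\omega_iw_i/\tau)^e\bigr\}\ \text{ if }\omega_i>0,\qquad \xi_i\ \text{ if }\omega_i=0.$$
So $\Lambda/\tau^{-1}\Lambda$ is a quotient of the direct sum, over $\omega$, of polynomial rings in the $\xi_j$ modulo these relations.

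In the summand for $\omega$, the eigenvalues of $\sum\xi_j$ are $\sum c_jw_j/\tau$, where
$$c_j=0\quad\text{or}\quad c_j^e=\omega_j^e,\qquad j=1,\dots,r. \tag{10}$$
A vector $c\in\Omega$ occurs only in the summand $\omega=c$, and there only once. By (L2), each $\varphi$ occurring in $N$ has $\varphi_0=e\sum c_jw_j$ with $c$ as in (10). This proves everything except that each $\omega$ does occur in $M$.

For that we compare two estimates of $F(sy)$ as $s\to\infty$. Take a generic positive vector $y$ whose entries are in the same order as those of $\omega$. The $\tau^{-|\mathbf n|}D^{\mathbf n}F$ span an $\mathcal O$-submodule of $\Lambda$. A basis $\mathbf f$ of it satisfies $E\mathbf f=\tau A\mathbf f$, with $A$ over $\mathcal O$. On the ray through $y$ this reads $d\mathbf f/d\tau=eA\mathbf f$. The matrix $A$ tends to a limit, whose eigenvalues are given by (L2). By Gronwall's inequality,
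$$\limsup s^{-1/e}\log F(sy)\le e\max_c\Re\sum_jc_jy_j^{1/e}, \tag{11}$$
where $c$ runs over the rates of $M$.

On the other hand, all terms of (2) are nonnegative. Arrange $x$ and $y$ in decreasing order. Jack polynomials have nonnegative coefficients, so $P_\kappa(x)P_\kappa(y)\ge\prod(x_iy_i)^{\kappa_i}$. Also $h_\kappa\le\prod(1+r\theta)_{\kappa_i}$, and $P_\kappa(1^r)$ is polynomially bounded (Brennecken and Rösler, 2023, Lemma 3.2). By Stirling's formula there is a constant $C$ such that, for every $\kappa$,
$$F(sy)\ge(2+|\kappa|)^{-C}\prod_i\frac{(sx_iy_i)^{\kappa_i}}{(\kappa_i!)^e}.$$
Take $\kappa_i=\lfloor(sx_iy_i)^{1/e}\rfloor$. In the original ordering, this shows that the left side of (11) is at least $e\sum\omega_jy_j^{1/e}$. By (10) and the rearrangement inequality, only $c=\omega$ can attain this value. ∎

### 4.4 Monodromy

This is the only place where we use $\theta\notin\mathbb Z$. Statement (b) below extends the Hecke eigenvalues known for multivariate Bessel functions (Opdam, 1993).

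**Lemma 4.** *If $\theta\notin\mathbb Z$, a single composition factor of $\bar K\otimes M$ has every $\omega\in\Omega$ among its rates.*

**Proof.** Let $\sigma_1,\dots,\sigma_r$ be the elementary symmetric functions of $y$, and let $K_0=\mathbb C(\sigma)$. As a function of $\sigma$, $F$ generates a module $M_0$ over $K_0$, and $M=K\otimes M_0$. We first prove two statements about its local monodromy in $\sigma$-space.

(a) It is trivial around every irreducible hypersurface other than $\sigma_r=0$ and the discriminant.

(b) Around the discriminant, its eigenvalues lie in $\{1,-\exp(-2\pi i\theta)\}$.

Let $\Psi$ be the vector of all $T^{\mathbf n}\Phi_\omega$ with $0\le n_j\le q$. Equation (8) expresses $y_i^qT_i^{q+1}\Phi_\omega$, with polynomial coefficients, through the $T^{\mathbf n}\Phi_{\omega'}$ with $|\mathbf n|\le q$. Apply monomials in the $T_j$ and use induction on total degree. This gives $T_i\Psi=B_i\Psi$, where $B_i$ is a matrix of Laurent polynomials. That is,
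$$\partial_i\Psi=B_i\Psi-\theta\sum_{j\ne i}\frac{\Psi-s_{ij}\Psi}{y_i-y_j}. \tag{12}$$
Since $s_{ij}$ permutes the entries of $\Psi$, this is a linear system, and the entries span $N$. Its poles lie on $y_i=0$ and $y_i=y_j$, which proves (a).

For (b), put $z=y_1-y_2$. Then $z^2,\ y_1+y_2,\ y_3,\dots,y_r$ are local coordinates at a generic point of the discriminant. By (12),
$$\partial_z\Psi=-\theta(\Psi-s_{12}\Psi)/z+B\Psi,$$
with $B$ regular at $z=0$. The vectors $\Psi^+=\Psi+s_{12}\Psi$ and $\Psi^-=(\Psi-s_{12}\Psi)/z$ are even in $z$. Substitute $2\Psi=\Psi^++z\Psi^-$ and take even parts, to get
$$z\partial_z\begin{pmatrix}\Psi^+\\\Psi^-\end{pmatrix}=\left\{\begin{pmatrix}0&0\\ *&-(2\theta+1)I\end{pmatrix}+O(z^2)\right\}\begin{pmatrix}\Psi^+\\\Psi^-\end{pmatrix}.$$
This is a Fuchsian system in the variable $z^2$, with exponents $0$ and $-\theta-\frac12$. The entries of $\Psi^\pm$ span the $s_{12}$-invariant part of $N$, which contains $M_0$. This proves (b).

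Let $M_1$ be the direct sum of the composition factors of $M_0$. It also satisfies (a) and (b). The module $\bar K\otimes M_1$ is semisimple, with the same composition factors as $\bar K\otimes M$. The projections onto its isotypic components are matrices of algebraic functions. They split the local solution space, and monodromy permutes the summands as it permutes the projections.

Suppose a loop around the discriminant moved some summands in a cycle of length $n\ge2$. Its spectrum would then contain a full coset of the $n$th roots of unity. By (b), this forces $n=2$ and $\exp(-2\pi i\theta)=1$, which is excluded. So the projections branch only along $\sigma_r=0$. The complement of that hyperplane has fundamental group $\mathbb Z$. Hence the entries of the projections lie in $K_0(\sigma_r^{1/n})$ for some $n$.

Choose roots $w_j^{1/n}$. Any permutation of them fixes $K_0(\sigma_r^{1/n})$ and extends to an automorphism of $\bar K$. The extension commutes with $E$, so it preserves each $\mathcal At^\rho$ and acts termwise on $\mathcal P$. The induced map on $\mathcal P\otimes M_1$ commutes with $E$ and preserves each isotypic component. It permutes the $w_j$ in $\varphi_0=e\sum c_jw_j$.

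The rates of each component therefore form a permutation invariant set. The component with one $\omega$ as a rate has them all, and it is irreducible because $\omega$ has multiplicity one. ∎

### 4.5 Roots

**Lemma 5.** *Let $\Omega$ be the set of rearrangements of a real vector with at least three distinct entries, none occurring more than $m$ times. Let $V_1,V'$ be representations of a connected reductive group, and let $\varepsilon$ be an additive map from the characters of a maximal torus to $\mathcal A^r$. Suppose that:*

- *$V_1$ is irreducible, and $\varepsilon$ maps its weights into $\mathbb C^r$;*
- *the weights of $V_1$ that maximize $\Re\sum_j\varepsilon_j$ are mapped bijectively onto $\Omega$;*
- *no root is orthogonal to all weights of $V'$.*

*Then $\varepsilon(\nu)$ has at least $r-m$ nonzero coordinates for some weight $\nu$ of $V'$.*

**Proof.** Let $\lambda_\omega$ be the weight of $V_1$ mapped to $\omega$. Write $\omega\sim\omega'$ if $\lambda_\omega-\lambda_{\omega'}$ is a root. We use $(\ ,\ )$ for a Weyl invariant inner product, and a dot for the Euclidean product on $\mathbb R^r$. Note that $\Omega$ lies on a sphere centred at the origin. In this proof $a,b,c,f$ denote *values*, that is, entries of $\omega$.

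*Step 1. If $\omega'$ arises from $\omega$ by exchanging two consecutive values, then $\omega\sim\omega'$.*

By the rearrangement inequality there is $v\in\mathbb R^r$ whose dot product with the points of $\Omega$ is largest exactly at $\omega$ and $\omega'$. For small $\delta>0$, the functional $\Re\sum(1+\delta v_j)\varepsilon_j$ is maximized on the weights of $V_1$ exactly at $\lambda_\omega$ and $\lambda_{\omega'}$. These are therefore the only weights on an edge of the weight polytope. The weights on an edge form a root string, so their difference is a root.

*Step 2. Suppose that $\omega'\sim\omega\sim\omega''$, $\omega'\ne\omega''$ and $(\omega'-\omega)\cdot(\omega''-\omega)\ne0$. Then the roots $\beta=\lambda_{\omega'}-\lambda_\omega$ and $\gamma=\lambda_{\omega''}-\lambda_\omega$ satisfy $(\beta,\gamma)>0$, and hence $\omega'\sim\omega''$.*

The vector $2\omega-\omega''$ has the maximal coordinate sum but lies off the sphere. So $\lambda_\omega-\gamma$ is not a weight, while $\lambda_\omega+\gamma$ is. Thus $(\lambda_\omega,\gamma)<0$. If $(\beta,\gamma)\le0$, then $(\lambda_\omega+\beta,\gamma)<0$, and $\lambda_\omega+\beta+\gamma$ is a weight. This gives $\omega'+\omega''-\omega\in\Omega$, which contradicts
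$$|\omega'+\omega''-\omega|^2=|\omega|^2+2(\omega'-\omega)\cdot(\omega''-\omega).$$

Call a pair of values *good* if exchanging them always gives $\omega\sim\omega'$. Suppose $a>b>c$, with $\{a,b\}$ and $\{b,c\}$ good. The six arrangements of $a,b,c$ in three fixed positions form a hexagon, whose sides alternate between these two exchanges. Adjacent sides share exactly one position, so they are not perpendicular. Step 2 gives:

**(H)** The roots of adjacent sides are not orthogonal, and $\omega\sim\omega'$ for any two vertices that differ by a 3-cycle.

*Step 3. Every pair of values is good, except possibly the pair consisting of the largest and the smallest.*

Otherwise take a counterexample $a>c$ with $a-c$ minimal. By Step 1 there is a value $b$ between them, and by minimality (H) applies to $a,b,c$. Showing only the relevant positions, let
$$\omega=(a,b,c),\qquad\omega'=(c,b,a),\qquad u=(c,a,b),$$
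where $\omega\not\sim\omega'$. Then $\omega\sim u\sim\omega'$, and
$$(\omega-u)\cdot(\omega'-u)=(a-b)(a-2b+c).$$
Step 2 forces $b=(a+c)/2$. Hence $b$ is the only value between $a$ and $c$.

Some value lies outside $[c,a]$. By symmetry, suppose that $f<c$ is the next one. Append a position holding $f$ to $\omega$, $\omega'$ and $u$, and let $v=(b,a,f,c)$. By (H) for the consecutive values $b,c,f$, we have $v\sim u$. Moreover
$$(v-u)\cdot(\omega-u)=(b-c)(a-c+b-f)\ne0,\qquad (v-u)\cdot(\omega'-u)=(f-b)(a-b)\ne0.$$
Step 2 gives $\omega\sim v\sim\omega'$. Finally,
$$(\omega-v)\cdot(\omega'-v)=(c-f)(a+c-2f)\ne0.$$
So $\omega\sim\omega'$, a contradiction.

In particular, (H) holds for any three distinct values.

*Step 4. An extremal weight.*

Consider the weights $\nu$ of $V'$ for which $g(\omega)=(\nu,\lambda_\omega)$ is not constant on $\Omega$. They exist, by Step 1 and the last hypothesis. Choose one whose zero set $Z=\{j:\varepsilon_j(\nu)=0\}$ has the fewest elements. We claim:

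**(∗)** If $\omega$ has distinct entries on a triple $I$ of positions, and $|I\cap Z|\ge2$, then $g$ is constant on the corresponding hexagon.

Suppose not. By (H), the reflections in the six side roots generate a group that acts irreducibly on their span. The projection of $\nu$ on this span is nonzero. Let $\gamma$ be the root of a 3-cycle in the hexagon. Then some $\nu'$ in the orbit of $\nu$ under this group has $(\nu',\gamma)\ne0$. Let $\nu''$ be the reflection of $\nu'$ in $\gamma$.

Both $\nu'$ and $\nu''$ are among the weights considered. Their images under $\varepsilon$ agree with $\varepsilon(\nu)$ outside $I$. The two images differ by a nonzero multiple of $\varepsilon(\gamma)$, and so in all three positions of $I$. One of them therefore has at most one zero in $I$. This contradicts the choice of $\nu$, and proves (∗).

*Step 5. $|Z|\le m$.*

Suppose that $|Z|>m$. We show that $g(\omega)$ is unchanged by exchanging the entries $\omega_j=a$ and $\omega_z=b\ne a$, for any $z\in Z$ and any $j$.

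If $j\in Z$, apply (∗) to $j$, $z$ and any position holding a third value. If $j\notin Z$ and a third value occurs in $Z$, apply (∗) with that position.

Otherwise $j\notin Z$ and only $a,b$ occur in $Z$. There $a$ occurs at most $m-1$ times and $b$ at most $m$ times. So $Z$ contains a position $z'\ne z$ holding $b$, and a position $z''$ holding $a$. Let $j'$ hold a third value $c$. In the positions $(j,j',z,z',z'')$, make the moves
$$(a,c,b,b,a)\to(a,b,b,c,a)\to(b,b,a,c,a)\to(b,c,a,b,a).$$
They preserve $g$, by (∗) for $\{j',z',z''\}$, $\{j,z,z'\}$ and $\{j',z',z''\}$ in turn. Their composite is the required exchange.

The transpositions $(j\,z)$ generate the symmetric group. So $g$ is constant, a contradiction. ∎

### 4.6 Proof of Proposition 1(i)

Suppose that $F$ lies in a tower $L_0\subset\dots\subset L_n$ as in Section 2. Let $M'$ be the direct sum of the modules generated by the integrals used in $L_0$. Work with meromorphic germs at a generic point.

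Let $W'\subset W$ be the Picard–Vessiot fields over $K$ of $M'$ and of $M\oplus M'$. Put $\hat G=\mathrm{Gal}(W/K)$, and let $H=\mathrm{Gal}(W/W')$ be the kernel of its action on the solutions of $M'$. Let $H^\infty$ be the last term of the derived series of the identity component $H^\circ$. It is connected, perfect and normal in $\hat G$.

The groups $\mathrm{Gal}(WL_i/W'L_i)$ form a decreasing chain, which starts at $H$ because $L_0\subset W'$. An algebraic step passes to a closed subgroup of finite index. A step of either other kind passes to a normal subgroup with abelian quotient. So every group in the chain contains $H^\infty$, and $H^\infty$ fixes $F$.

Being normal, $H^\infty$ fixes all $\hat G$-conjugates of $F$. These span the solution space of $M$, since $F$ generates $M$. Thus $H^\infty$ is trivial, and $H^\circ$ is solvable.

The Galois group of $M\oplus M'$ over $\bar K$ is $G=\hat G^\circ$. Choose a Levi subgroup of $G$ containing a maximal torus, and take $\varepsilon$ from Lemma 2. Let $V'$ correspond to $M'$, and let $V_1$ correspond to the composition factor in Lemma 4.

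The unipotent radical acts trivially on $V_1$, so $V_1$ is irreducible for the Levi subgroup. Lemmas 3 and 4 then give the first two hypotheses of Lemma 5. For the third, the simple rank one subgroup attached to a root cannot lie in $H$, as $H^\circ$ is solvable. It therefore acts nontrivially on $V'$, and the root is not orthogonal to all weights of $V'$.

By Lemmas 5 and 2, $M'$ has a rate with at least $r-m$ nonzero coordinates. Lemma 1 now gives $d\ge r-m$. ∎
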